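# Steady adversarial bandit algorithms learn every finite discounted MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Kash, Reyzin and Yu proposed learning a discounted MDP by placing a bandit algorithm in each state and feeding it Monte Carlo returns. Their analysis assumes that every policy mixes quickly and visits every state often. We remove both assumptions for a class of bandit algorithms that we call *steady*. The class contains a one-line, slowly changing adversarial bandit algorithm, tuned with the horizon $T$, the discount $\gamma$, and the numbers $S$ and $A$ of states and actions. The learners share no clock, randomness or value estimates.

In every finite MDP, with high probability, the current policy's suboptimality at each state is at most $K/\sqrt N$, where $N$ counts the visits to that state. For fixed $S,A,\gamma$, the regret is $\sqrt T\,\mathrm{polylog}(T)$. The factor $K$ is doubly exponential in the size of the problem, and is polynomial under the two original assumptions. A doubly exponential cost is unavoidable when $\gamma^2A>1$: for any bandit algorithms with $\tilde O(\sqrt n)$ adversarial regret at every round $n$, some MDP with $O(\log\log T)$ states forces regret $T/\mathrm{polylog}(T)$.

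## 1 Introduction

A Markov decision process (MDP) can be viewed as a collection of bandit problems, one per state, in which the payoff of an arm depends on how the other states play. Kash, Reyzin and Yu [2022, 2024] asked whether this view suffices for reinforcement learning. Can one put a bandit algorithm in each state, show it only the returns that follow its own actions, and obtain sublinear regret? Their positive answer assumes that every policy mixes quickly and gives every state stationary probability at least $\beta$.

These assumptions leave the exploration of states to the environment. Without them, a state may be reachable only through an action that looks bad, and the action may look bad because that state has not yet learned. With cycles, this dependence is circular. We ask whether the same scheme can learn an arbitrary finite MDP, and at what cost.

- **It can, at the square-root rate.** Any steady bandit algorithms (Definition 3) achieve regret $K\sqrt T$ on every finite MDP, along one trajectory with no resets (Theorem 9). A classical linear update rule is steady, with $K$ polylogarithmic in $T$ and doubly exponential in $\tilde O(S^2A/(1-\gamma))$ (Theorem 12).
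- **The same learners are efficient in ergodic MDPs.** Under the two original assumptions the coefficient is polynomial, and the learners need not know that the assumptions hold (Theorem 10).
- **A doubly exponential cost is necessary in general.** If $\gamma^2A>1$, all bandit algorithms with anytime $\tilde O(\sqrt n)$ adversarial regret can be forced to nearly linear regret at a horizon $\exp(\exp(\Omega(S)))$ (Theorem 11).

### 1.1 Prior Work

We use the framework and regret of Kash et al., but none of their analysis. Their conference version points to a counterexample when the assumptions are dropped. Our algorithms differ from those they study in changing at rate $1/\sqrt n$ in their own round $n$, rather than at one rate set by $T$. Per-state learners also appear in Wheeler and Narendra [1986], Even-Dar et al. [2009] and Neu et al. [2010], each time with an ergodicity or mixing assumption.

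Convergence rates for policy gradient methods typically need a restart distribution that covers the optimal policy [Agarwal et al., 2021, Zhang et al., 2021]. Polynomial regret without coverage is known when states share optimistic value estimates [He et al., 2021, Jin et al., 2021]. Zhuo et al. [2026] learn episodic MDPs from returns alone, using a central schedule and paying exponentially in the horizon. We know of no earlier $\sqrt T$ guarantee for uncoordinated Monte Carlo learners in arbitrary finite MDPs.

On trees, one bandit per node is Monte Carlo tree search, which can be analyzed by induction on depth [Shah et al., 2019]. Coquelin and Munos [2007] and Orseau and Munos [2024] prove doubly exponential and worse lower bounds for particular tree search rules. Our lower bound joins their chain to the standard combination lock and applies to a whole class of algorithms.

Our update rule is that of Cross [1973], with the uniform mixing of Herbster and Warmuth [1998] and of Exp3.S [Auer et al., 2002]. Zimmert and Marinov [2024] study related linear updates in adversarial bandits. Exponential supermartingales for such rules go back to Norman [1968]. Increasing lower bounds on a policy's value are maintained algorithmically by Sidford et al. [2018], whereas ours exist only in the proof. Measuring progress by eliminated actions follows Ye [2011].

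## 2 Preliminaries

### 2.1 Assumptions

The MDP has $S$ states, $A\ge2$ actions, transition kernel $P$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. We assume nothing else about it. Fix $T\ge4$ and $\delta\in(0,1/2]$. Let $H$ be the least integer with $\gamma^H\le T^{-1/2}$, and put $\iota=\ln(6S^2AT^2/\delta)$. Note that $1/(1-\gamma)\le2H$.

### 2.2 MDP and Regret

Write $V^\pi,V^*,Q^*$ for the usual discounted values. Let $\pi_t$ be the stationary policy formed by the learners' distributions at time $t$.

**Definition 1.** $\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^*(s_t)-V^{\pi_t}(s_t)\big)$.

We normalize values to $[0,1]$ by setting $v^\pi=(1-\gamma)V^\pi$, and likewise $v^*$ and $q^*$. The gap of an action is $\Delta(s,a)=v^*(s)-q^*(s,a)$. Fix a deterministic optimal policy $\pi^*$, with transition matrix $P^*$. For $L\in[0,1]^S$, put
$$q^L(s,a)=(1-\gamma)\,\mathbb E\,r(s,a)+\gamma\sum_zP(z|s,a)L(z).$$

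### 2.3 Steady algorithms

A bandit algorithm maps its past arms and rewards to a distribution $p_n$, from which arm $n$ is drawn. Before round $n$, an adaptive adversary chooses reward laws on $[0,1]$ with mean vector $m_n$. It may end the game at any time, and does so within $T$ rounds. Let $\mathcal G_n$ denote everything known before the draw. The algorithm has *anytime regret constant* $C_0$ if, against every adversary,
$$\mathbb E\sum_{i\le n}\big(m_i(a)-\langle p_i,m_i\rangle\big)\le C_0\sqrt n\qquad\text{for all arms }a\text{ and all }n\le T.$$

**Definition 2.** A *rising environment* is an adversary together with $\mathcal G_n$-measurable vectors $q_1\le q_2\le\cdots$ in $[0,1]^A$ such that $m_n(a)\ge q_n(a)-T^{-1/2}$. Its *excess* in round $n$ is $b_n=\sum_ap_n(a)(m_n(a)-q_n(a))^2$.

**Definition 3** (steady). Let $D,C\ge1$ and $B=40SH^2D^2\iota$. An algorithm is *$(D,C)$-steady* if in every rising environment, outside an event of probability $\delta/(2S)$, the condition $\sum_nb_n\le B$ implies the following for all rounds $n\le n'$ and all arms $a$.

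- **(S1)** $\langle p_{n'+1},q_{n'}\rangle\ge\langle p_n,q_n\rangle-D/\sqrt n$.
- **(S2)** $\displaystyle\sum_{i=n}^{n'}\Big(\frac{q_i(a)-\langle p_i,q_i\rangle}{\sqrt i}+\frac1{2i\,p_i(a)}\Big)\le C$.
- **(S3)** If $\langle p_i,m_i\rangle-m_i(a)\ge d>0$ for all $n/2<i\le n$, then $p_{n+1}(a)\le C/(d\sqrt n)$.

Property (S1) says that a level of reward, once reached, is never lost by much. Property (S2) is an interval regret bound that also keeps every arm in play. Property (S3) says that a persistently bad arm becomes rare. Section 5.3 gives an example with $D$ and $C$ polynomial in $S,A,H,\iota$.

## 3 A black-box algorithm

We use the algorithm MAIN of Kash et al., with a bandit algorithm $\mathrm{BASE}_s$ in each state $s$. Delay is handled by waiting: a learner ignores the returns of further visits until its pending return arrives. It therefore needs no access to the global time.

**Algorithm 1** (MAIN). For $t=1,\dots,T$:

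1. Observe $s_t$ and draw $a_t$ from the current distribution of $\mathrm{BASE}_{s_t}$.
2. If state $s_t$ has no open *trial*, this play opens one.
3. Observe $r_t$. If a trial was opened at time $t'=t-H+1$, close it. Report to $\mathrm{BASE}_{s_{t'}}$, as its next round, the arm $a_{t'}$ and the reward $(1-\gamma)\sum_{j<H}\gamma^jr_{t'+j}$.

Let $n_t(s)$ be the number of trials opened at $s$ before time $t$, and let $N_t=n_{t+1}(s_t)$. The action $a_t$ is drawn from the distribution $p_{N_t}$ of $\mathrm{BASE}_{s_t}$. The trials of one state occupy disjoint blocks of $H$ steps and contain all its visits. Hence
$$\sum_{t\le T}1/N_t\le SH\iota.\tag{1}$$

## 4 Regret analysis

A learner may go unvisited for a long time while the others change. Its regret on its own rounds therefore says little about its value at the moment another state depends on it. We work instead with a lower bound on its value that never decreases.

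**Stage I.** We construct this lower bound, the *certificate*, and show that it is valid at all times.

**Stage II.** We derive three local facts about its error.

**Stage III.** We combine them deterministically to bound each state's error in terms of its own visit count.

### 4.1 An increasing certificate

Set $L_t=0$ for $t\le1$, and let $w_t(s)=\langle\pi_t(\cdot|s),q^{L_t}(s,\cdot)\rangle$. If the play at time $t$ opens a trial, put
$$L_{t+1}(s_t)=\max\big\{L_t(s_t),\;w_t(s_t)-D/\sqrt{N_t}\big\}.\tag{2}$$
All other entries stay unchanged. By induction, $0\le L_t\le L_{t+1}\le v^*$. The certificate is *valid* at $t$ if $L_t\le w_t$ in every state. Iterating the Bellman operator of $\pi_t$ then gives $L_t\le v^{\pi_t}$.

Let $\sigma$ be the first time at which validity fails, capped at $T+1$. For a trial opened at $t<\sigma$, put $k=\min\{H,\sigma-t\}$ and
$$\tilde g=(1-\gamma)\sum_{j<k}\gamma^jr_{t+j}+\mathbf 1\{k<H\}\,\gamma^kL_{t+k-1}(s_{t+k})\in[0,1].$$
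This is the true reward for every trial closed before $\sigma$. Using $\tilde g$ as the reward therefore changes nothing up to time $\sigma$.

**Lemma 4.** For each $s$, the trials opened at $s$ before $\sigma$, with rewards $\tilde g$, form a rising environment. Here $q_n=q^{L_t}(s,\cdot)$, where $t$ is the opening time of trial $n$. Moreover $m_n\le q^*(s,\cdot)$, and $\sum_nb_n\le B$ with probability at least $1-e^{-\iota}$.

The proof is in Appendix B.1. The excess comes from the slack $D/\sqrt{N_t}$ of other learners, whose squares have a small sum by (1).

**Lemma 5.** If (S1) holds at every state, then $\sigma=T+1$.

*Proof.* Fix $s$ and let $n=n_\sigma(s)$. By (2), $L_\sigma(s)$ is the maximum of $0$ and the numbers $\langle p_i,q_i\rangle-D/\sqrt i$ for $i\le n$. The case $n=0$ is immediate. If trial $n$ is closed, then $w_\sigma(s)\ge\langle p_{n+1},q_n\rangle\ge L_\sigma(s)$ by (S1). If it is open, then $w_\sigma(s)\ge\langle p_n,q_n\rangle$, which dominates the term $i=n$ and, by (S1), the earlier terms. So validity does not fail at $\sigma$. ∎

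### 4.2 Three local facts

Define
$$e_t(y)=v^*(y)-L_t(y),\qquad u_t(y)=\gamma\sum_zP^*(z|y)e_t(z),\qquad K_t(y)=e_t(y)\sqrt{n_t(y)}.$$
Both $e_t$ and $u_t$ lie in $[0,1]$ and are nonincreasing in $t$. Note that $u_t(y)=v^*(y)-q^{L_t}(y,\pi^*(y))$.

Let $\Lambda$ be a sufficiently large absolute power of $SAHCD\iota$. Appendix B.2 shows that, for steady learners, there is a *good event* of probability at least $1-\delta$ on which $\sigma=T+1$ and the next three lemmas hold for all times up to $T+1$.

**Lemma 6** (improvement). If $y$ opens $\ell\ge1$ trials in $[t,t')$, then
$$e_{t'}(y)\le u_t(y)+\Lambda\sqrt{n_{t'}(y)}/\ell.$$

**Lemma 7** (exploration). If $n=n_{t'}(y)\ge1$ and $n_t(y)\le n/2$, then for every $z$,
$$P^*(z|y)\le\Lambda\big(1+\sqrt n\,u_t(y)\big)\big(n_{t'}(z)+1\big)/n.$$
Consequently,
$$\big(P^*(z|y)\,e_{t'}(z)\big)^2\le\Lambda\big(1+\sqrt n\,u_t(y)\big)\big(K_{t'}(z)^2+1\big)/n.\tag{3}$$

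**Lemma 8** (a large error points to an action). If $K_{t'}(x)\ge\Lambda$, there are a pair $(y,a)$ and a time $t\le t'$ such that $\Delta=\Delta(y,a)$ satisfies
$$\Delta\ge(1-\gamma)e_{t'}(x)/8,\qquad e_t(y)>\Delta/2,\qquad\Delta\sqrt{n_t(y)}\ge K_{t'}(x)/\Lambda.$$

### 4.3 From local facts to regret

**Theorem 9** (Reduction). Run MAIN on any finite MDP, with a $(D,C)$-steady algorithm in each state. Let $h=1/(1-\gamma)$ and
$$K=\Lambda^{\exp(c\,S^2Ah\ln(2h))},$$
where $c$ is an absolute constant. With probability at least $1-\delta$, for every $t\le T$ and every state $s$ visited $N\ge1$ times before $t$,
$$V^*(s)-V^{\pi_t}(s)\le K/\sqrt N.$$
On the same event, $\mathrm{Reg}(T)\le K\sqrt T$.

*Proof.* Work on the good event. Set
$$m=\lceil h\ln(32h)\rceil,\quad M=2m+1,\quad J=SAM+1,\quad R_0=32hS^2M^2\Lambda,\quad R_j=R_{j-1}^{12^S}.$$
Let $\tau_j$ be the first time at which $\max_yK_t(y)\ge R_j$. Each $K_t(y)$ grows by at most $1$ per step, so $K_t(y)\le2R_j$ for $t\le\tau_j$. We suppose that $\tau_J\le T+1$ and derive a contradiction. Call $(\tau_{j-1},\tau_j]$ *period $j$*.

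For each period, consider the $S$ disjoint intervals $(2\rho,\rho^{12})$ with $\rho=R_{j-1}^{12^i}$ and $0\le i<S$. The largest value $K_{\tau_j}(y)$ lies in none of them. So one interval, with parameter $\rho_j$, contains no value $K_{\tau_j}(y)$. Put
$$U_j=\{y:K_{\tau_j}(y)\ge\rho_j^{12}\},\qquad E_j=\max_{y\in U_j}e_{\tau_j}(y).$$
The set $U_j$ is nonempty, and $K_{\tau_j}(z)\le2\rho_j$ outside it.

**Step 1: a crude bound on $u$.** We claim that $\sqrt{n_t(y)}\,u_t(y)\le R_j^3$ for $t\le\tau_j$, and induct on $n=n_t(y)$. The cases $n\le1$ are clear. Otherwise choose $t_0$ with $n_{t_0}(y)=\lfloor n/2\rfloor$, so that $\sqrt n\,u_{t_0}(y)\le2R_j^3$. Summing the square roots of (3) over $z$ gives $\sqrt n\,u_t(y)\le S(15\Lambda R_j^5)^{1/2}\le R_j^3$. In particular,
$$u_{\tau_j}(y)\le R_j^3E_j\qquad(y\in U_j).\tag{4}$$

**Step 2: each period performs a Bellman update on $U_j$.** Let $y\in U_j$, and write $n=n_{\tau_j}(y)$, $e=e_{\tau_j}(y)$, $u=u_{\tau_{j-1}}(y)$ and $\rho=\rho_j$. Since errors decrease, $n_{\tau_{j-1}}(y)\le(2R_{j-1}/e)^2\le n/2$. Lemma 6 gives $e\le u+2\Lambda/\sqrt n\le u+e/\rho$. Thus
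$$e_{\tau_j}(y)\le u_{\tau_{j-1}}(y)+E_j/R_0.\tag{5}$$
It also follows that $\sqrt n\,u\ge\rho^{12}/2$. For $z\notin U_j$, the right side of (3) is therefore at most $10\Lambda\rho^2u/\sqrt n\le20\Lambda\rho^{-10}u^2$. Summing square roots,
$$\sum_{z\notin U_j}P^*(z|y)\,e_{\tau_j}(z)\le R_{j-1}^{-4}\,u_{\tau_{j-1}}(y).\tag{6}$$

**Step 3: labeling the periods.** Apply Lemma 8 at time $\tau_j$ to a state of $U_j$ attaining $E_j$. Label period $j$ with the resulting pair $(y,a)$, and let $t$ be the resulting time. Then
$$E_j\le8h\Delta(y,a),\qquad K_t(y)>\tfrac12\Delta(y,a)\sqrt{n_t(y)}>2\rho_j.$$
This forces $t>\tau_{j-1}$, so $e_{\tau_{j-1}}(y)>\Delta(y,a)/2$. If the same pair also labels a later period, then $e_{\tau_j}(y)>\Delta(y,a)/2$ as well. In that case $K_{\tau_j}(y)>2\rho_j$, so $y\in U_j$.

Some pair $(y,a)$ labels at least $M+1$ periods. Let $j_1<\dots<j_M$ be the first $M$ of them, and put $E=8h\Delta(y,a)$. We have shown that
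$$y\in U_{j_i}\ \text{ and }\ E_{j_i}\le E\ \text{ for all }i,\qquad e_{\tau_{j_M}}(y)>E/(16h).\tag{7}$$

**Step 4: contraction.** For $0\le d\le m$, let
$$W_d=\bigcap_{i=d+1}^{M-d}U_{j_i},\qquad x_d=\max_{z\in W_d}e_{\tau_{j_{M-d}}}(z).$$
Each $W_d$ contains $y$, and $x_m\le E$. Fix $d<m$ and $z\in W_d$. By (5) and monotonicity,
$$e_{\tau_{j_{M-d}}}(z)\le u_{\tau_{j_{M-d-1}}}(z)+E/R_0.$$
For $d+2\le i\le M-d-1$, applying (4) in period $j_{d+1}$ gives $u_{\tau_{j_i-1}}(z)\le R_{j_i-1}^3E$. By (6), from time $\tau_{j_i}$ onward the states outside $U_{j_i}$ contribute at most $E/R_0$ to $u(z)$. The states that lie in all these sets form $W_{d+1}$. Hence
$$x_d\le\gamma x_{d+1}+ME/R_0,\qquad\text{and so}\qquad x_0\le\gamma^mE+M^2E/R_0\le E/(16h).$$
This contradicts (7).

Therefore $K_t(s)<R_J$ always. Validity and $N\le Hn_t(s)$ give $V^*(s)-V^{\pi_t}(s)\le hR_J\sqrt{H/N}$. Summing over visits gives $\mathrm{Reg}(T)\le hS+2hR_J\sqrt{HST}$. Since $R_J=R_0^{12^{SJ}}$, both claims follow. ∎

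## 5 Discussion

### 5.1 Bounds polynomial in the number of states

Let $\Theta\ge1$ bound the expected time to reach any state from any other under every stationary policy. Kash et al. assume that stationary probabilities are at least $\beta$ and that each step contracts $\ell_1$ distances by $e^{-1/\tau}$, with $\tau\ge1$. Each state then has probability at least $\beta/2$ after $\lceil\tau\ln(4/\beta)\rceil$ steps, so one can take $\Theta=O(\tau\beta^{-1}\ln(4/\beta))$.

**Theorem 10.** For the learners of Theorem 9 and an absolute constant $c$, the following hold with probability at least $1-2\delta$, for all $t\le T$ and all $s$.

(a) If $\Theta<\infty$, then $V^*(s)-V^{\pi_t}(s)\le\Lambda^c\Theta/\sqrt t$. Hence $\mathrm{Reg}(T)\le2\Lambda^c\Theta\sqrt T$.

(b) In any finite MDP, if $n_t(s)\ge2$, then $v^*(s)-v^{\pi_t}(s)\le2\big(c\ln\Lambda/\ln n_t(s)\big)^{(1-\gamma)/4}$.

The proof is in Appendix B.3.

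### 5.2 A doubly exponential cost is necessary

**Theorem 11.** Suppose $\gamma^2A>1$. There is $c=c(\gamma,A)$ with the following property. Let $C_0\ge2$, $S\ge c\ln(C_0H)$ and $T\ge(C_0H)^c$. For any bandit algorithms with anytime regret constant $C_0$, there is an MDP with $S$ states on which MAIN has
$$\mathbb E\,\mathrm{Reg}(T)\ge T/(C_0H)^c.$$

The algorithms may differ between states and may depend on $S,A,\gamma,T$. The idea is that a learner with $n$ visits can spend only about $\sqrt n$ of them on an action that looks bad. A chain of $\log_2\log_2T$ such learners reduces $T$ visits to very few. The proof is in Appendix B.4.

### 5.3 Case study: a linear update

Let $D=2A\iota$, let $B$ be as in Definition 3, and put $\kappa=1/B$, $\lambda_n=n^{-1/2}$ and $\eta_n=\kappa\lambda_n$.

**Algorithm 2** (LINEAR). Start from the uniform distribution. After drawing arm $a_n$ and receiving $g_n\in[0,1]$, set
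$$p_{n+1}(a)=p_n(a)+\eta_n\Big(g_n\big(\mathbf 1\{a=a_n\}-p_n(a)\big)+\lambda_n\big(1-Ap_n(a)\big)\Big).$$

**Theorem 12.** LINEAR is $(2A\iota,\,5\iota B)$-steady. It satisfies $\|p_{n+1}-p_n\|_1\le1/\sqrt n$ and has anytime regret constant $\iota B+2A$.

The proof is in Appendix B.5. The constant $D$ does not grow as $\kappa$ shrinks. This lets a learner tolerate the combined slack of all the others without enlarging its own.

**Corollary 13.** Fix $\gamma$ and $A$, and run MAIN with LINEAR and $\delta=1/T$. For each fixed $S$, the worst-case expected regret over all $S$-state MDPs is at most $\sqrt T\,\mathrm{polylog}(T)$. Let $T^*(S)$ be the least horizon beyond which this regret is at most $T^{2/3}$. Then $T^*(S)\le\exp(\exp(O(S^2)))$. If $\gamma^2A>1$, also $T^*(S)\ge\exp(\exp(\Omega(S)))$.

*Proof.* Here $\Lambda$ and $C_0H$ are polynomial in $S$ and $\ln T$. The upper bounds follow from Theorem 9. For the lower bound, apply Theorem 11 at $T=\lceil\exp(\exp(c'S))\rceil$, with $c'$ small and $S$ large. ∎

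We leave open the gap between $S$ and $S^2$ in the top exponent. The lower bound does not cover $\gamma^2A\le1$, or algorithms whose regret is controlled only at round $T$. We also make no claim about unmodified Exp3.

## References

A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 1991.

P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. *UAI*, 2007.

J. Cross. A stochastic learning model of economic behavior. *Quart. J. Econ.*, 1973.

E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

J. He, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. *NeurIPS*, 2021.

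M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning. arXiv:2110.14555, 2021.

I. Kash, L. Reyzin, Z. Yu. Slowly changing adversarial bandit algorithms are provably efficient for discounted MDPs. arXiv:2205.09056, 2022. Conference version, *ALT*, 2024.

G. Neu, A. György, C. Szepesvári, A. Antos. Online Markov decision processes under bandit feedback. *NeurIPS*, 2010.

M. F. Norman. On the linear model with two absorbing barriers. *J. Math. Psych.*, 1968.

L. Orseau, R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.

D. Shah, Q. Xie, Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.

A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

R. Wheeler, K. Narendra. Decentralized learning in finite Markov chains. *IEEE Trans. Automat. Control*, 1986.

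Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 2011.

J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

Z. Zhuo, A. Gupta, V. Nagarajan. Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260, 2026.

J. Zimmert, T. Marinov. PRODuctive bandits: importance weighting no more. *NeurIPS*, 2024.

# Appendix

## A Technical tools

We use Ville's inequality: a nonnegative supermartingale ever exceeds $x$ times its initial value with probability at most $1/x$. We also use
$$\mathbb Ee^X\le\exp(\mathbb EX+\mathbb EX^2)\qquad\text{when }|X|\le1.\tag{8}$$

**Lemma 14.** Let $X_i\in[0,R]$ be $\mathcal G_{i+1}$-measurable. With probability at least $1-e^{-\iota}$, for all $n$,
$$\sum_{i\le n}\mathbb E[X_i|\mathcal G_i]\le2\sum_{i\le n}X_i+2R\iota.$$

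*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le n}(\mathbb E[X_i|\mathcal G_i]/2-X_i)/R\big)$ is a supermartingale. Apply Ville's inequality. ∎

## B Omitted proofs

When a state is fixed, $t_i$ denotes the opening time of its $i$th trial. We take $\mathcal G_i$ to be the full history at time $\min\{t_i,\sigma\}$, before the action is drawn. Since $t_{i+1}\ge t_i+H$, the outcome of trial $i$ is $\mathcal G_{i+1}$-measurable.

### B.1 Stage I: proof of Lemma 4

The vectors $q_n$ increase because $L_t$ does. The bound $m_n\le q^*(s,\cdot)$ follows from $0\le L\le v^*$, the Bellman equation and optional stopping.

For $t<\sigma$, let $\zeta_t=w_t(s_t)-L_{t-1}(s_t)$. This lies in $[0,1]$ by validity. Let $t_0\in(t-H,t]$ be the opening time of the trial of $s_t$ that contains $t$. That learner's distribution is the same at $t_0$ and $t$, so
$$w_t(s_t)\le w_{t_0}(s_t)+\|L_t-L_{t_0}\|_\infty\le L_{t_0+1}(s_t)+D/\sqrt{N_t}+\|L_t-L_{t_0}\|_\infty.$$
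Thus $\zeta_t\le D/\sqrt{N_t}+2\|L_{t+1}-L_{t-H}\|_\infty$. The entries of $L$ increase by at most $S$ in total. With (1),
$$\sum_{t<\sigma}\zeta_t^2\le2D^2SH\iota+8(H+1)S\le18D^2SH\iota.$$

Consider trial $n$ of $s$, opened at $t$. At each step $t+j$, the normalized mean reward equals $q^{L_{t+j}}(s_{t+j},a_{t+j})$ minus the conditional mean of $\gamma L_{t+j}(s_{t+j+1})$. Summing over $j<k$ with weights $\gamma^j$ gives
$$m_n(a)-q_n(a)=\mathbb E\big[Y_n-\mathbf 1\{k=H\}\gamma^HL_{t+H-1}(s_{t+H})\,\big|\,\mathcal G_n,\,a_t=a\big],$$
where $Y_n=\sum_{j=1}^{k-1}\gamma^j\zeta_{t+j}\in[0,H]$. Hence $m_n(a)\ge q_n(a)-T^{-1/2}$. By Jensen's inequality, $b_n\le\mathbb E[Y_n^2|\mathcal G_n]+1/T$.

The trials of $s$ are disjoint, so $\sum_nY_n^2\le H\sum_t\zeta_t^2$. Lemma 14 gives $\sum_nb_n\le36D^2SH^2\iota+2H^2\iota+1\le B$. ∎

### B.2 Stage II: the local facts

The good event consists of steadiness at every state, the excess bounds of Lemma 4, and the at most $S^2T+S$ applications of Lemma 14 below. It fails with probability at most $\delta/2+(S^2T+2S)e^{-\iota}\le\delta$. On it, Lemma 5 gives $\sigma=T+1$.

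**Proof of Lemma 6.** Write $a^*=\pi^*(y)$. For each of the $\ell$ trials $i$, (2) gives
$$e_{t'}(y)\le u_t(y)+q_i(a^*)-\langle p_i,q_i\rangle+D/\sqrt i.$$
Average with weights $i^{-1/2}$, whose sum is at least $\ell/\sqrt{n_{t'}(y)}$. By (S2), the weighted sum of the last three terms is at most $C+D\iota$. ∎

**Proof of Lemma 7.** Let $I$ be the set of trials $n/2<i\le n$ of $y$. All are opened in $[t,t')$, so $\langle p_i,q_i\rangle-q_i(a^*)\le u_t(y)$ for $i\in I$. Put $X=1+\sqrt n\,u_t(y)$. Then (S2) gives $\sum_I1/p_i(a^*)\le4CnX$. By Cauchy–Schwarz, $\sum_Ip_i(a^*)\ge n/(16CX)$.

Apply Lemma 14 to the indicators of $s_{t_i+1}=z$ for $i\in I$. These visits to $z$ are at least $H$ steps apart, so they lie in different trials of $z$. All but at most one occur before $t'$. Therefore
$$P^*(z|y)\,\frac{n}{16CX}\le2\big(n_{t'}(z)+1\big)+2\iota.$$
This proves the first claim. Multiplying it by $e_{t'}(z)^2$ and using $P^*(z|y)\le1$ proves (3). ∎

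**Proof of Lemma 8.** Write $n=n_{t'}(x)$, $e=e_{t'}(x)$ and $\Delta_t=\Delta(s_t,a_t)$. Call the play at time $t$ *heavy* if $\pi_t(a_t|s_t)\Delta_t>8C/\sqrt{N_t}$. Given the past, non-heavy plays contribute at most $8AC/\sqrt{N_t}$ to the mean of $\Delta_t$. For trial $i$ of $x$, let
$$X_i=\mathbf 1\{k<H\}+\sum_{j<k}\gamma^j\Big(\Delta_{t_i+j}\mathbf 1\{\text{heavy}\}+8AC/\sqrt{N_{t_i+j}}\Big)\in[0,10ACH].$$
Telescoping the Bellman equation of $v^*$ gives $v^*(x)-\langle p_i,m_i\rangle\le\mathbb E[X_i|\mathcal G_i]+T^{-1/2}$. With (2), for every $i\le n$,
$$e\le\mathbb E[X_i|\mathcal G_i]+T^{-1/2}+\sqrt{b_i}+D/\sqrt i.$$

Sum over $i$ and apply Lemma 14. By (1) and Cauchy–Schwarz, the terms $1/\sqrt{N_{t_i+j}}$ sum to at most $H\sqrt{nS\iota}$. Also $\sum_i\sqrt{b_i}\le\sqrt{Bn}$, and at most one trial has $k<H$. Hence
$$ne\le2Z+\Lambda\sqrt n/2,$$
where $Z$ is the sum of the discounted gaps of heavy plays in the first $n-1$ trials. These plays all precede $t'$. Since $e\sqrt n\ge\Lambda$, we get $Z\ge ne/4$.

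Gaps below $(1-\gamma)e/8$ contribute at most $ne/8$ to $Z$. So some pair $(y,a)$ with gap $\Delta\ge(1-\gamma)e/8$ has at least $ne/(8SA\Delta)$ heavy plays. Suppose the last of them lies in trial $N$ of $y$. Then $N\ge ne/(8SAH\Delta)$, and
$$N\Delta^2\ge\frac{(1-\gamma)K_{t'}(x)^2}{64SAH}\ge16.\tag{9}$$
In particular, $N\ge16$ and $\Delta\ge4T^{-1/2}$.

Now consider the trials $i$ of $y$ with $(N-1)/2<i\le N-1$. Suppose that $e_{t_i}(y)\le\Delta/2$ for all of them. Validity and Lemma 4 then give
$$\langle p_i,m_i\rangle\ge v^*(y)-3\Delta/4,\qquad m_i(a)\le v^*(y)-\Delta.$$
By (S3), $p_N(a)\Delta\le4C/\sqrt{N-1}$, which contradicts heaviness. So $e_t(y)>\Delta/2$ at the opening time $t$ of one of these trials. There $n_t(y)\ge N/4$, and (9) completes the proof. ∎

### B.3 Proof of Theorem 10

**(a)** When every stationary policy reaches a target, the maximal expected hitting time over all history-dependent policies is attained by a stationary one [Bertsekas and Tsitsiklis, 1991]. So any $\lceil2\Theta\rceil+1$ consecutive steps contain a given state with conditional probability at least $1/2$. Put $\ell_0=\lceil2\iota\rceil(\lceil2\Theta\rceil+1)+H$. Outside an event of probability $ST2^{-2\iota}\le\delta$, every state opens a trial in every $\ell_0$ consecutive steps.

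For $t<4H\ell_0$ the claim is trivial. Otherwise, split $[1,t)$ into $H$ blocks, in each of which every state opens at least $t/(4H\ell_0)$ trials. By Lemma 6, each block replaces $\|e\|_\infty$ by at most $\gamma\|e\|_\infty+4H\ell_0\Lambda/\sqrt t$. Hence
$$\|e_t\|_\infty\le T^{-1/2}+\frac{4H\ell_0\Lambda}{(1-\gamma)\sqrt t},$$
and validity gives the claim.

**(b)** Let $\bar\gamma=(1+\gamma)/2$ and $\nu_k=R_0^{6^k}$, with $R_0$ as in Theorem 9. We show by induction that $n_t(y)\ge\nu_k$ implies $e_t(y)\le\bar\gamma^k$. The case $k=0$ is clear.

Let $n=n_{t'}(y)\ge\nu_k^6$, and choose $t$ with $n_t(y)=\lfloor n/2\rfloor$. Apply Lemma 7 between times $1$ and $t$. The states $z$ with $n_t(z)<\nu_k$ have total $P^*(\cdot|y)$-mass at most $8S\Lambda\nu_k/\sqrt n$. Lemma 6 then gives
$$e_{t'}(y)\le\gamma\bar\gamma^k+10S\Lambda/\nu_k^2\le\bar\gamma^{k+1},$$
because $\nu_k\ge20S\Lambda/(1-\gamma)$ and $1/\nu_k\le2^{-k}\le\bar\gamma^k$. To finish, take the largest admissible $k$ and use $\ln(1/\bar\gamma)/\ln6\ge(1-\gamma)/4$. For $n_t(s)<R_0$, the stated bound is trivial. ∎

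### B.4 Proof of Theorem 11

Choose $\alpha=\alpha(\gamma,A)\in(0,(1-\gamma)^2/2]$ so that $\gamma_0=\gamma(1-\alpha)$ satisfies $\gamma_0^2A>1$. Put
$$m=\lceil\log_2\log_2T\rceil,\qquad\varepsilon=\gamma_0^{m+\ell}/2,\qquad\Gamma=\frac{8mHC_0}{\alpha\varepsilon},$$
where $\ell$ is the least positive integer for which $A^\ell\ge16\Gamma^2$. Since $\gamma_0^2A>1$ and $\ln T=O(H)$, this integer exists and $m+\ell=O(\ln(C_0H))$. Thus $1/\varepsilon$ and $\Gamma$ are at most $(C_0H)^{O(1)}$. The implied constants depend only on $\gamma$ and $A$.

**The MDP.** The states are $x_1,\dots,x_m,y_1,\dots,y_\ell$ and a sink. Any further states are unreachable. The run starts at $x_1$. After every step, whatever the state and action, it returns to $x_1$ with probability $\alpha$. The rewards, and the transitions when there is no return, are as follows.

- At $x_j$, one *safe* action pays $\varepsilon$ and leads to the sink. Every other action pays $0$ and leads to $x_{j+1}$, where $x_{m+1}=y_1$.
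- At $y_i$ with $i<\ell$, a secret action $\omega_i$ leads to $y_{i+1}$ and the others lead to the sink. All pay $0$.
- At $y_\ell$, every action leads to the sink. The secret action $\omega_\ell$ pays a *prize* of $1$, and the others pay $0$.
- The sink pays $0$ and leads to itself.

Choose the secret actions independently and uniformly. At $x_1$, the safe action has $Q^*$-value $V^*(\text{sink})+\varepsilon$, while $V^*(x_1)\ge V^*(\text{sink})+\gamma_0^{m+\ell-1}$. So each safe play at $x_1$ costs at least $\varepsilon$ in expected regret.

Let the *null MDP* be the same MDP with the prize set to $0$. The two runs can be coupled to agree until $\omega_\ell$ is first played at $y_\ell$. We analyze the null run, continuing it past $T$ to close pending trials.

**Few visits pass the chain.** At $x_j$, the safe action has normalized return at least $(1-\gamma)\varepsilon$. Any other action has mean normalized return at most $(1-\gamma)\gamma\varepsilon+\alpha\varepsilon$, since each later return to $x_1$ yields at most $\varepsilon$. The safe arm is thus better by at least $\alpha\varepsilon$ in every round.

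Each round covers at most $H$ visits, all played from the same distribution. The anytime guarantee therefore bounds the expected number of unsafe plays in the first $\nu$ visits by $HC_0\sqrt\nu/(\alpha\varepsilon)$.

Let $\nu_1=T$ and $\nu_{j+1}=\Gamma\sqrt{\nu_j}$. By Markov's inequality and a union bound, with probability at least $7/8$ each $x_j$ has at most $\nu_{j+1}$ unsafe plays up to time $T$. In that case $y_1$ is visited at most $\nu_{m+1}\le\Gamma^2T^{2^{-m}}\le2\Gamma^2$ times.

**The prize is not found.** Fix the return times and the learners' random bits. In the null MDP, neither the rewards nor the plays at $x_1,\dots,x_m$ depend on the secret actions. By induction, the visits to $y_i$ and the actions taken there depend only on $\omega_1,\dots,\omega_{i-1}$. Averaging over each $\omega_i$ in turn, the expected number of plays of $\omega_\ell$ at $y_\ell$ is at most $A^{-\ell}$ times the number of visits to $y_1$. On the event above, this is at most $1/8$.

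**Conclusion.** For large $c$ we have $\alpha T\ge16$ and $\Gamma\sqrt T\le\alpha T/4$. By Chebyshev's inequality, $x_1$ is visited at least $\alpha T/2$ times with probability at least $3/4$. So with probability at least $1/2$, the true run agrees with the null run and has at least $\alpha T/4$ safe plays at $x_1$. For some choice of the secret actions, $\mathbb E\,\mathrm{Reg}(T)\ge\alpha\varepsilon T/8$. ∎

### B.5 Proof of Theorem 12

Here $B=160SH^2A^2\iota^3$. The update preserves total mass and moves $p_n$ by at most $4A\eta_n\le1/\sqrt n$ in $\ell_1$. Also $p_{n+1}(a)\ge(1-\eta_n(1+A\lambda_n))p_n(a)+\eta_n\lambda_n$. By induction,
$$p_n(a)\ge\frac{\lambda_n}{1+A\lambda_n}\ge\frac{\lambda_n}{2A}.\tag{10}$$
In one-step calculations we condition on $\mathcal G_i$ and drop the index $i$.

**(S1).** Fix $n$. Put $\theta=\lambda_n$ and $c=\langle p_n,q_n\rangle-D\theta$. We may assume $c>0$. For a set $J$ of arms, define
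$$f^J(a)=\begin{cases}q(a)-c,&a\notin J,\\ \max\{q(a)-c,0\},&a\in J,\end{cases}\qquad M_J=e^{-\langle p,f^J\rangle/\theta},$$
and let
$$\Psi(p,q)=\sum_JT^{|J|}\big(M_J+e^{-D}\big).$$
The function $\Psi$ is nonincreasing in $q$. It exceeds $1$ when $\langle p,q\rangle<c$, and $\Psi(p_n,q_n)\le2(1+T)^Ae^{-D}$.

Consider a round $i\ge n$ with $\langle p,q\rangle\ge c$, and fix $J$. Write $f=f^J$, $F=\langle p,f\rangle$, $V=\mathrm{Var}_p(f)$ and $\mu=\eta/\theta\le\kappa$. The update changes $F$ by
$$\eta\Big(g\,(f(a_i)-F)+\lambda\sum_a(f(a)-F)\Big).$$
Since $f\cdot(q-c)=f^2$ coordinatewise and $0\le\langle p,q\rangle-c\le F$, we have $\mathrm{Cov}_p(f,q)\ge V$. So $g(f(a_i)-F)$ has mean $\mathrm{Cov}_p(f,m)\ge V/2-b/2$, and its second moment is at most $V$. By (8), the value $M_J'$ at $(p_{i+1},q_i)$ satisfies
$$\mathbb EM_J'\le M_J\exp\Big(\kappa b-\frac{\mu V}4+\mu\lambda\sum_{f(a)<0}|f(a)|+\mu\lambda AF\Big).$$

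Let $I$ be the set of arms with $f(a)<0$ and $p(a)|f(a)|<4\lambda$. Because $V\ge\sum_{f(a)<0}p(a)f(a)^2$, the two middle terms total at most $\kappa|I|$. Each $a\in I$ lies outside $J$ and satisfies $M_J\le e^4M_{J\cup\{a\}}$. Now use $e^x\le1+2x$ on $[0,1]$, and $ze^{-z}\le D(e^{-z}+e^{-D})$ at $z=F/\theta\ge0$. This gives
$$\mathbb EM_J'\le e^{\kappa b}\Big(M_J+2e^4\kappa\sum_{a\notin J}M_{J\cup\{a\}}+\frac{2\kappa AD}{i}\big(M_J+e^{-D}\big)\Big).$$
Summing with weights $T^{|J|}$ and using $2e^4\kappa A\le1$,
$$\mathbb E\Psi(p_{i+1},q_i)\le\Psi(p_i,q_i)\exp\big(\kappa b_i+1/T+2\kappa AD/i\big).$$

Divide by the product of these exponential factors, and stop at the first $i$ with $\langle p_{i+1},q_i\rangle<c$. Since $q$ increases, the result is a supermartingale. When $\sum_ib_i\le B$, the product is at most $e^3$. By Ville's inequality, the probability that $\sum_ib_i\le B$ and (S1) fails for this $n$ is at most $2e^3(1+T)^Ae^{-D}\le e^{-\iota}$.

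**(S2) and the regret bound.** Fix $a$, and write $p=p_i(a)$ and $x=p_{i+1}(a)/p-1\ge-1/2$. Using (10),
$$\mathbb Ex=\eta\big(m(a)-\langle p_i,m\rangle+\lambda/p-A\lambda\big),\qquad\mathbb Ex^2\le2\eta^2(1/p+4A^2)\le\frac{\eta\lambda}{4p}.$$
Since $1/(1+x)\le1-x+2x^2$,
$$\mathbb E\frac{p_i(a)}{p_{i+1}(a)}\le\exp\Big(-\eta\Big(m(a)-\langle p_i,m\rangle+\frac{\lambda}{2p}-A\lambda\Big)\Big).\tag{11}$$
Note that $\ln(1/p_n(a))\le\iota$ and $A\sum_i\eta_i\lambda_i\le\iota$. By Ville's inequality, for fixed $n$ and $a$, with probability at least $1-e^{-\iota}$ every $n'$ satisfies
$$\sum_{i=n}^{n'}\eta_i\Big(m_i(a)-\langle p_i,m_i\rangle+\frac{\lambda_i}{2p_i(a)}\Big)\le3\iota.$$
Divide by $\kappa$, and use $m_i(a)\ge q_i(a)-T^{-1/2}$ and $\langle p_i,m_i\rangle\le\langle p_i,q_i\rangle+\sqrt{b_i}$. The sum in (S2) is then at most $3\iota B+2+\sqrt{\iota B}\le5\iota B$.

Inequality (11) holds against every adversary. With $\ell_i=\ln(1/p_i(a))$, Jensen's inequality bounds the regret of round $i$ by $\mathbb E(\ell_i-\ell_{i+1})/\eta_i+A\lambda_i$. Summation by parts gives regret at most $(\iota B+2A)\sqrt n$.

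**(S3).** Fix $n$, $a$ and $d\in(0,1]$, and let $k=\lfloor n/2\rfloor+1$. Suppose the hypothesis holds in a round $i\ge k$. For $0\le\mu\le d/(2\eta_k)$, (8) gives
$$\mathbb Ee^{\mu p_{i+1}(a)}\le\exp\big(\mu(1-\eta_id/2)p_i(a)+\mu\eta_i\lambda_i\big).$$
Set $\mu_{n+1}=d/(2\eta_k)$ and $\mu_i=\mu_{i+1}(1-\eta_id/2)$. Then $\mu_{i+1}\eta_i\lambda_i\le(\mu_{i+1}-\mu_i)\,2\lambda_k/d$. So $\exp\big(\mu_i(p_i(a)-2\lambda_k/d)\big)$, set to zero once the hypothesis fails, is a supermartingale. Outside an event of probability $e^{-\iota}$, the hypothesis implies
$$p_{n+1}(a)\le\frac{2\lambda_k}d+e^{-\kappa d\sqrt n/4}+\frac{2\iota\eta_k}d\le\frac{3B}{d\sqrt n}.$$
Apply this for $d=2^{-j}$ with $0\le j<T$. Rounding a general $d$ down costs a factor of $2$, and (S3) is trivial for smaller $d$.

In all we used at most $3AT^2$ events. Their total failure probability is at most $3AT^2e^{-\iota}\le\delta/(2S)$. ∎
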